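\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rmk}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hi}{\mathcal{H}}
\newcommand{\ep}{\epsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\obs}{\|\varphi\|_{\mathrm{obs}}}

\title{Null controllability of a heat equation with a concentrated mass\\ in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation in a smooth bounded domain of $\R^d$, $d\ge2$, whose density equals one except on a small heavy ball of radius $\ep$. The control acts on any open part of the boundary, or on any open set away from the ball. When the ball has a fixed mass $M$, we prove that the logarithm of the cost of null control in time $T$ is asymptotic to $M\ep^{2-d}|\log\ep|^2/(4|B_1|T)$ as $\ep\to0$. The critical density for a bounded cost is of order $1/(\ep^2|\log\ep|)$ if $d\ge3$ and $1/(\ep^2|\log\ep|\log|\log\ep|)$ if $d=2$. At this density we compute the minimal time for uniform null controllability. For $d\ge3$ we show that the critical order does not depend on the shape of the inclusion, and we find the minimal time for shapes close to a ball.
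\end{abstract}

\section{Introduction}

In this article we determine the cost of driving to zero the temperature of a body that contains a small heavy inclusion. Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with smooth boundary and $0\in\Omega$. Write $B_r=\{|x|<r\}$, and let $D\subset B_1$ be a nonempty open set; the main case is $D=B_1$. Given $\ka=\ka(\ep)\ge\ep^2$, put
\[
\rho=\begin{cases}\ka/\ep^2&\text{in }\ep D,\\ 1&\text{in }\Omega\setminus\ep D,\end{cases}
\qquad L=\log(1/\ep).
\]
We consider the heat equation with either boundary control
\begin{equation}\label{bc}
\rho\dot y-\Delta y=0\ \text{ in }\Omega,\qquad y=f1_\Gamma\ \text{ on }\partial\Omega,
\end{equation}
or internal control
\begin{equation}\label{ic}
\rho\dot y-\Delta y=f1_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.
\end{equation}
Here $\Gamma\subset\partial\Omega$ and $\omega\subset\Omega$ are nonempty and open, and $0\notin\overline\omega$. The initial state $y^0$ lies in $\hi=L^2(\Omega,\rho\,dx)$, whose norm is written $\|\cdot\|$. The \emph{cost} $C_\ep(T)$ is the least constant such that every $y^0$ can be steered to $y(T)=0$ with $\|f\|_{L^2}\le C_\ep(T)\|y^0\|$.

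On an interval, with density $1/(2\ep)$ on $(-\ep,\ep)$, this is the ``epsilon system'' of Hansen and Martinez. They showed in \cite{HMmodel} that its free solutions converge to those of two rods joined by a point mass, and in \cite{HM} that this hybrid system is null controllable from one end in any time. We ask what becomes of their result when the mass is concentrated at a point of the plane or of space. A point then has zero capacity and cannot carry the continuity condition of the hybrid system. The question is therefore how $C_\ep(T)$ behaves, and how heavy the inclusion may be if $C_\ep(T)$ is to stay bounded.

The result of \cite{HM} was extended to variable coefficients by Ben Amara and Bouzidi \cite{BB} and to several masses by Ammari and Bouzidi \cite{AB}, in one dimension. Uniform bounds on the cost for one-dimensional coefficients of bounded contrast are given in \cite{LZ}, \cite{AE} and \cite{BT}. In higher dimensions, Doubova, Osses and Puel \cite{DOP} and Le Rousseau and Robbiano \cite{LRR} treat coefficients that jump across a fixed interface. For the spectral theory of concentrated masses see the survey \cite{LP}. Minimal times for uniform controllability are familiar from the vanishing viscosity problem; see \cite{CG} and \cite{KL}.

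The closest work known to us is that of Laurent and L\'eautaud \cite{LL}, where the small ball is the control region. For a ball of radius $r$ they prove that the constant $\mathfrak K$ in the short-time cost $e^{\mathfrak K/T}$ is $O(|\log r|^2)$, and that this order is attained in some rotationally symmetric geometries. The constants in their two bounds do not match. For a heavy ball we obtain matching constants, with no symmetry of $\Omega$ or of the control region. We know of no earlier study of this problem.

To state the results, let $j_\alpha$ be the first positive zero of the Bessel function $J_\alpha$. For $\ell=0,1,2,\dots$ and $0<\alpha\le\infty$ put
\[
\nu_\ell=\ell+\frac{d-2}2,\qquad m_\nu=j_{\nu-1}^2,\qquad
\Phi(\alpha)=\max\Big\{0,\ \max_{\ell:\,\nu_\ell>0}\big(\nu_\ell-\alpha\, m_{\nu_\ell}\big)\Big\}.
\]
The three theorems hold for both \eqref{bc} and \eqref{ic}. All limits are taken as $\ep\to0$ with $T>0$ fixed.

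\begin{thm}\label{T1}
Let $D=B_1$ and suppose that $\ka L\to\beta\in[0,\infty]$. If $\beta<\infty$, then $L^{-1}\log C_\ep(T)\to\Phi(T/\beta)$. If $\beta=\infty$, then $\log C_\ep(T)\sim\ka L^2/(4T)$. In particular, if $B_\ep$ has a fixed mass $M>0$, then
\[
\log C_\ep(T)\sim\frac{M}{4|B_1|\,T}\,\frac{|\log\ep|^2}{\ep^{d-2}}.
\]
\end{thm}

\begin{thm}\label{T2}
Let $D=B_1$. Suppose that the limit $\beta$ below exists in $[0,\infty]$, and define $T_*$ by
\[
\beta=\lim\ka L,\quad T_*=\frac{(d-2)\beta}{2j_{d/2-2}^2}\quad(d\ge3);\qquad\quad
\beta=\lim\ka L\log L,\quad T_*=\frac\beta4\quad(d=2).
\]
Then $C_\ep(T)$ stays bounded if $T>T_*$ and tends to infinity if $T<T_*$.
\end{thm}

For example, a ball of density $\beta/(\ep^2|\log\ep|)$ in $\R^3$ has $T_*=2\beta/\pi^2$.

For a general shape $D$ and $d\ge3$, let $\mu_1<\mu_2<\cdots$ be the distinct eigenvalues of
\begin{equation}\label{newton}
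-\Delta u=\mu1_Du,\qquad u\in\dot H^1(\R^d).
\end{equation}
Let $\ell_k$ be the largest integer $\ell$ such that some nonzero eigenfunction for $\mu_k$ is $O(|x|^{2-d-\ell})$ at infinity. The first eigenvalue is simple with a positive eigenfunction, so $\ell_1=0$.

\begin{thm}\label{T3}
Let $d\ge3$ and suppose that $\ka L\to\beta\in[0,\infty]$. The number $\Theta=\sup_k\nu_{\ell_k}/\mu_k$ is finite. The cost $C_\ep(T)$ stays bounded if $T>\beta\Theta$ and tends to infinity if $T<\beta\nu_0/\mu_1$. If $|B_1\setminus D|$ is small enough, then $\Theta=\nu_0/\mu_1$, so that the minimal time is $(d-2)\beta/(2\mu_1)$.
\end{thm}

The formulas come from a competition. A mode of the ball with angular degree $\ell$ is seen from outside with amplitude about $\ep^{\nu_\ell}$, and it decays at a rate about $m_{\nu_\ell}/\ka$. The lower bounds follow by testing on such modes, as in \cite{LL}. The main task is to show that no combination of modes is more expensive. For this we collect the time derivatives of a low-frequency solution in a vector, which solves an elliptic system, and we estimate each spherical harmonic of this vector separately.

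The use of all time derivatives recalls the flatness method \cite{MRR} and the use of time analyticity in \cite{AEWZ}. We also use the Lebeau--Robbiano iteration \cite{LR} in Miller's direct form \cite{Mi}, and the usual absorption of a matrix potential in a Carleman estimate (see \cite{DZZ}). The last step, which combines the limit equation with a nonuniform estimate, is in the spirit of \cite{LZ}. Section \ref{S2} contains the spectral and elliptic estimates, and the theorems are proved in Section \ref{S3}.

\section{Preliminaries}\label{S2}

Throughout, $\ep$ is small, and $C,c>0$ do not depend on $\ep$, $\ka$ or the parameters $n,\ell,r$ below. Fix $R\in(0,1)$ such that $\overline B_{2R}\subset\Omega$ and, in case \eqref{ic}, $\overline B_{2R}\cap\overline\omega=\emptyset$.

The operator $A=-\rho^{-1}\Delta$ with domain $H^2\cap H^1_0(\Omega)$ is positive and self-adjoint in $\hi$, with compact inverse. Let $\ph(t)=e^{-tA}\ph(0)$. By duality, $C_\ep(T)$ is the best constant in
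\[
\|\ph(T)\|\le C_\ep(T)\obs,
\]
where $\obs$ is $\|\partial_{\mathbf n}\ph\|_{L^2((0,T)\times\Gamma)}$ for \eqref{bc} and $\|\ph\|_{L^2((0,T)\times\omega)}$ for \eqref{ic}. Solutions of \eqref{bc} are understood in the sense of transposition.

Suppose that $\rho\dot w-\Delta w=g$ with zero initial and boundary data. Multiplying by $w$ and by $\dot w$, and using $\rho\ge1$ and elliptic regularity in $\Omega\setminus B_{R/2}$, we get
\begin{equation}\label{energy}
\|w(T)\|+\|w\|_{L^2(0,T;H^2(\Omega\setminus B_R))}\le C\|g\|_{L^2((0,T)\times\Omega)}.
\end{equation}
Since $\rho\ge1$, the first eigenvalue of $A$ is bounded. Testing with its eigenfunction gives
\begin{equation}\label{triv}
C_\ep(T)\ge c.
\end{equation}

It is enough to prove upper bounds for internal control. Indeed, enlarge $\Omega$ across $\Gamma$ to a smooth domain $\Omega'$ with $\partial\Omega\setminus\Gamma\subset\partial\Omega'$. Extend $y^0$ by zero and control it from a ball in $\Omega'\setminus\overline\Omega$, at cost $C'_\ep(T)$. The trace of the solution on $\Gamma$ is a null control for \eqref{bc}. By the energy estimate its norm is at most $C(1+C_\ep'(T))\|y^0\|$.

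Near the origin we write
\[
x=e^{-s}\xi,\quad \xi\in\mathbb S^{d-1},\qquad u(x)=e^{\nu_0s}v(s,\xi),\qquad q=|x|^2\rho,\qquad s_r=\log(1/r).
\]
Let $P_\ell$ be the projection on spherical harmonics of degree $\ell$, let $v_\ell=P_\ell v$, and let $|v(s)|$ be the norm in $L^2(\mathbb S^{d-1})$. Primes denote derivatives in $s$. For $u\in H^1_0(B_r)$,
\[
\int\rho|u|^2dx=\iint q|v|^2\,ds\,d\xi,\qquad
\int|\nabla u|^2dx=\sum_\ell\int_{s_r}^\infty\big(|v_\ell'|^2+\nu_\ell^2|v_\ell|^2\big)ds.
\]
We have $q=e^{-2s}$ for $s<L$. For $s>L$ we have $q\le\ka e^{-2(s-L)}$, with equality when $D=B_1$.

\subsection{Spectral analysis for the ball}

\begin{lemma}\label{bessel}
For $\nu\ge1/2$,
\begin{equation}\label{mnu}
m_\nu=\min_{v\in H^1(\R)}\frac{\int_\R(v'^2+\nu^2v^2)\,ds}{\int_0^\infty e^{-2s}v^2\,ds}.
\end{equation}
On $[1/2,\infty)$ the ratio $m_\nu/\nu^2$ decreases from $\pi^2$ to $1$, and $m_\nu/\nu$ is strictly increasing.
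\end{lemma}

\begin{proof}
The minimum exists by compactness. A critical point with value $m$ is a multiple of $e^{\nu s}$ for $s<0$ and of $J_\nu(\sqrt m\,e^{-s})$ for $s>0$. Since $zJ_\nu'+\nu J_\nu=zJ_{\nu-1}$, the two pieces can be matched in $C^1$ exactly when $J_{\nu-1}(\sqrt m)=0$. This proves \eqref{mnu}, and $m_{1/2}=\pi^2/4$. Rescaling $s$ gives
\[
\frac{\nu^2}{m_\nu}=\max_{\|v\|_{H^1(\R)}=1}\int_0^\infty e^{-2s/\nu}v^2\,ds,
\]
which increases to $1$.

It follows that $2\nu/m_\nu=\max\int p_\nu v^2$, where $p_\nu=(2/\nu)e^{-2s/\nu}1_{s>0}$ is a probability density. For $\tilde\nu>\nu$ and $a=\nu/\tilde\nu$, the Laplace transform shows that $p_{\tilde\nu}=p_\nu*(a\delta_0+(1-a)p_{\tilde\nu})$. Hence $\int p_{\tilde\nu}v^2$ is an average of the numbers $\int p_\nu\,v(\cdot+b)^2$, $b\ge0$, with respect to a measure of unbounded support. These numbers are at most $2\nu/m_\nu$ and tend to $0$ as $b\to\infty$. Thus $\tilde\nu/m_{\tilde\nu}<\nu/m_\nu$.
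\end{proof}

Consequently $\Phi$ is continuous on $(0,\infty]$ and vanishes on $[2,\infty]$. Using $m_\nu\ge\nu^2$ for an upper bound, and $\nu_\ell$ close to $1/(2\alpha)$ for a lower bound, we also obtain
\begin{equation}\label{Phi0}
\Phi(\alpha)\sim\frac1{4\alpha}\qquad(\alpha\to0).
\end{equation}

For $\sqrt\ep\le r\le R$, let $A_r$ be the operator $-\rho^{-1}\Delta$ in $B_r$ with Dirichlet condition. When $D=B_1$, let $\Lambda_\ell$ be its least eigenvalue on the range of $P_\ell$. By monotonicity in $\ell$ and in $\rho$, the bound $A_r\ge\Lambda_0$ holds for every $D\subset B_1$.

\begin{lemma}\label{eig}
If $\nu=\nu_\ell>0$, then
\[
\frac{m_\nu}{\ka+\pi^2r^2}\le\Lambda_\ell\le\Big(1+\frac{16}{L^2}\Big)\frac{m_\nu}\ka.
\]
If $d=2$, then $\ka(L-s_r)/2\le1/\Lambda_0\le r^2+\ka(L+1)/2$.
\end{lemma}

\begin{proof}
Let $Q(v)=\int(v'^2+\nu^2v^2)$. If $v$ vanishes for $s\le s_r$, then \eqref{mnu} gives $\int qv^2\le(\ka/m_\nu+r^2/\nu^2)Q(v)$. This proves the lower bound, since $m_\nu\le\pi^2\nu^2$. Let $V$ be a minimizer of \eqref{mnu} translated by $L$, and let $\zeta$ rise linearly from $0$ at $s_r$ to $1$ at $L$ and be constant elsewhere. The equation for $V$ gives
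\[
Q(\zeta V)=Q(V)+\int\zeta'^2V^2\le(1+16L^{-2})Q(V),
\]
which proves the upper bound. For $d=2$ and $\ell=0$, use the test function $\min(s,L)-s_r$ in one direction and the inequality $v(s)^2\le(s-s_r)\int v'^2$ in the other.
\end{proof}

\subsection{Estimates for an elliptic system}

Let $n\ge1$, and let $S$ be an operator of norm at most $n$ on the space $\mathfrak h$ of square summable sequences. We consider solutions of
\begin{equation}\label{sys}
-\Delta U=\rho\,SU,\qquad U\in H^2\cap H^1_0(\Omega;\mathfrak h).
\end{equation}
We keep the same notation for norms of $\mathfrak h$-valued functions. Let $v$ correspond to $U$ as above, and measure its Cauchy data on $\partial B_R$ by
\[
a_\ell=|v_\ell(s_R)|+2|v_\ell'(s_R)|,\qquad a=\Big(\sum_\ell a_\ell^2\Big)^{1/2}.
\]
On $[s_R,L]$, and on $[s_R,\infty)$ if $D=B_1$, we have $v_\ell''=(\nu_\ell^2-qS)v_\ell$. On that interval it follows that
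\begin{align}
|v_\ell|''&\ge(\nu_\ell^2-nq)|v_\ell|\quad\text{in the sense of distributions},\label{kato}\\
|v_\ell(s)|&\le a_\ell\exp\Big(\nu(s-s_R)+\int_{s_R}^s\sqrt{nq}\Big),\qquad\nu=\max(\nu_\ell,1/2).\label{growth}
\end{align}
The first is Kato's inequality. For the second, call the right side $Y$. The jump of $q$ at $L$ is upward, so $(\sqrt{nq})'\ge-\sqrt{nq}$. Since $2\nu\ge1$, this gives $Y''\ge(\nu^2+nq)Y$. Also $Y\ge|v_\ell|$ and $Y'\ge|v_\ell'|$ at $s_R$. Comparison in the Volterra form of the equation proves \eqref{growth}. The integral in \eqref{growth} is at most $\sqrt n$ for $s\le L$, and at most $\sqrt n+\sqrt{\ka n}$ for all $s$.

We use the global elliptic Carleman estimate of Fursikov and Imanuvilov (\cite{FI}; see also \cite[Chapter 3]{LRLR}). Let $O$ be a smooth bounded connected open set, and let $\omega'\subset O$ be nonempty and open. There are $\theta\in C^2(\overline O)$, positive in $O$ and zero on $\partial O$, and constants $C,\tau_0$ such that
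\begin{equation}\label{carl}
\tau^{3/2}\|e^{\tau\theta}w\|_{L^2(O)}\le C\|e^{\tau\theta}\Delta w\|_{L^2(O)}+C\tau^{3/2}\|e^{\tau\theta}w\|_{L^2(\omega')}
\end{equation}
for $\tau\ge\tau_0$ and $w\in H^2\cap H^1_0(O)$. By summing over components, it also holds for $\mathfrak h$-valued $w$.

\begin{lemma}\label{outer}
Suppose that $U$ solves \eqref{sys} and that $\|U\|_{L^2(B_R\setminus B_{R/4})}\le e^Ea$ for some $E\ge n^{2/3}$. Then
\[
a+\|U\|_{L^2(\Omega\setminus B_R)}\le e^{CE}\|U\|_{L^2(\omega)}.
\]
\end{lemma}

\begin{proof}
Take $O=\Omega\setminus\overline B_{R/4}$, which is connected because $d\ge2$, and $\omega'=\omega$. Choose $b>0$ with $\theta\ge2b$ on $B_{2R}\setminus B_{R/2}$, and let $X$ be the $L^2$ norm of $U$ on this annulus. Interior elliptic estimates give $a\le CnX$.

Let $\zeta$ be smooth, zero near $\partial B_{R/4}$, and equal to $1$ outside a collar of that sphere which lies in $B_{R/2}$ and on which $\theta\le b$. By interior estimates and the hypothesis,
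\[
\|[\Delta,\zeta]U\|_{L^2}\le Cne^Ea\le Cn^2e^EX.
\]
Put $I=\|e^{\tau\theta}\zeta U\|_{L^2(O)}$, so that $X\le e^{-2\tau b}I$. Then \eqref{carl} gives
\[
\tau^{3/2}I\le CnI+Cn^2e^{E-\tau b}I+e^{C\tau}\|U\|_{L^2(\omega)}.
\]
If $\tau$ is a large fixed multiple of $E$, the first two terms on the right are absorbed. The resulting bound for $I$ proves the lemma.
\end{proof}

The next proposition is the key estimate. Put
\[
G=n^{2/3}+\sqrt{\ka n},\qquad
W_\ell=\begin{cases}\ep^{-\nu_\ell}&\text{if }0<\nu_\ell<\sqrt{\ka n},\\ 1&\text{if }\nu_\ell\ge\sqrt{\ka n},\\ 1+L\sqrt\ka&\text{if }\nu_\ell=0.\end{cases}
\]

\begin{prop}\label{key}
Let $D=B_1$ and $\ep\le r\le R$. Every solution of \eqref{sys} satisfies
\begin{align}
\|U\|_{L^2(\Omega\setminus B_r)}&\le e^{CG}r^{-\sqrt{\ka n}}\|U\|_{L^2(\omega)},\label{ext}\\
\sum_\ell W_\ell^{-2}\int_{B_R}\rho|P_\ell U|^2dx&\le e^{CG}\|U\|_{L^2(\omega)}^2.\label{modes}
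\end{align}
\end{prop}

\begin{proof}
First let $\nu=\nu_\ell>0$. Let $s^*$ be the least $s\ge s_R$ such that $nq\le\nu^2$ on $(s,\infty)$. By \eqref{kato}, $|v_\ell|$ is convex on $[s^*,\infty)$. It tends to zero at infinity, because $v_\ell\in H^1(s_R,\infty)$. Hence it is nonincreasing there, and \eqref{growth} gives
\[
|v_\ell(s)|\le a_\ell\exp\big(G+\nu(\min(s,s^*)-s_R)\big).
\]
If $\nu\ge\sqrt{\ka n}$, then $s^*\le\max(s_R,\log(\sqrt n/\nu))$, so $\nu(s^*-s_R)\le\sqrt n$. Otherwise $s^*\le L+\log(\sqrt{\ka n}/\nu)$, so $\nu s^*\le\nu L+\sqrt{\ka n}$. In both cases
\[
|v_\ell(s)|\le a_\ell e^{2G}\min\big(W_\ell,\ e^{s\sqrt{\ka n}}\big).
\]

Now let $d=2$ and $\ell=0$. On $[s_R,L]$, \eqref{growth} gives $|v_0''|\le ne^{-2s}|v_0|\le na_0e^{\sqrt n-3s/2}$. Hence $|v_0'|\le e^{CG}a_0$ and $|v_0|\le e^{CG}a_0(1+s)$ there. Restarting \eqref{growth} at $L$ gives $|v_0(s)|\le e^{CG}a_0Le^{(s-L)/2}$ for $s\ge L$.

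We square these bounds and integrate against $q$, using $\int q\,ds\le1+\ka\le e^{2G}$. The result is
\[
\|U\|_{L^2(B_R\setminus B_r)}\le e^{CG}r^{-\sqrt{\ka n}}a,\qquad
\int_{B_R}\rho|P_\ell U|^2dx\le e^{CG}W_\ell^2a_\ell^2.
\]
The first inequality with $r=R/4$ allows us to apply Lemma \ref{outer} with $E=CG$. Both claims follow.
\end{proof}

For a general shape the spherical harmonics are coupled inside the inclusion, and we use the following substitute.

\begin{prop}\label{keyD}
Let $d\ge3$ and $N=C_0(1+(\ka n)^{2/3})$, where $C_0$ is large and depends only on $d$. For any $D$ and $\ep\le r\le R$, every solution of \eqref{sys} satisfies
\[
a+\|U\|_{L^2(\Omega\setminus B_r)}\le e^{C(n^{2/3}+N)}r^{-2N}\|U\|_{L^2(\omega)},\qquad
\|U\|\le e^{C(n^{2/3}+NL)}\|U\|_{L^2(\omega)}.
\]
\end{prop}

\begin{proof}
The function $u(x)=\ep^{\nu_0}U(\ep x)$ satisfies $|\Delta u|\le\ka n|u|$ in $B_5$. Let $\zeta\in C_c^\infty(B_4)$ equal $1$ on $B_3$. Apply \eqref{carl} to $\zeta u$ with $O=B_5$, $\omega'=B_4\setminus\overline B_3$ and $\tau=C(1+(\ka n)^{2/3})$. Together with interior estimates, this gives $\|u\|_{H^1(B_1)}\le e^{C\tau}\|u\|_{L^2(B_5\setminus B_2)}$. Hence, if $C_0\ge2$ is large enough,
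\begin{equation}\label{inner}
|v(L)|+\|u\|_{L^2(B_1)}\le2^{N/2-1}\sup_{\log2\le L-s\le\log5}|v(s)|.
\end{equation}

We claim that for $N'\ge N$ and $s_R\le s\le L$,
\begin{equation}\label{three}
|v(s)|\le ae^{N's+3\sqrt n}+e^{-N'(L-s)/2}|v(L)|.
\end{equation}
It suffices to prove this for each $v_\ell$, with $a_\ell$ in place of $a$. If $\nu_\ell\le N'$, use \eqref{growth}. If $\nu_\ell>N'$, put $s^*=\max(s_R,\log(2\sqrt n/\nu_\ell))$. Then $s^*\le L$, because $N\ge2\sqrt{\ka n}\ge2\ep\sqrt n$. On $[s_R,s^*]$, \eqref{growth} gives $|v_\ell|\le a_\ell e^{3\sqrt n}$. On $[s^*,L]$, \eqref{kato} gives $|v_\ell|''\ge(N'/2)^2|v_\ell|$, and the maximum principle proves the claim.

Inserting \eqref{three} with $N'=N$ into \eqref{inner}, we get $|v(L)|+\|u\|_{L^2(B_1)}\le ae^{NL+3\sqrt n}$. Then \eqref{three} with $N'=2N$ gives $|v(s)|\le2ae^{2Ns+3\sqrt n}$ on $[s_R,L]$. We conclude by Lemma \ref{outer} with $E=C(n^{2/3}+N)$ and the bound $\int_{B_\ep}\rho|U|^2\le\ka\|u\|_{L^2(B_1)}^2$.
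\end{proof}

\subsection{From the elliptic system to the heat equation}

Given $n\ge1$, let $\Pi$ be the spectral projection of $A$ on $[0,n/2]$. To a solution $\ph$ we attach the vector
\[
U(t)=\big(n^{-j}A^j\Pi\ph(t)\big)_{j\ge0}.
\]
For each $t$ it solves \eqref{sys}, with $S$ equal to $n$ times the backward shift. Its first component is $\Pi\ph(t)$.

\begin{lemma}\label{time}
If $0<h\le1$, $nh\ge6$ and $t\ge2h$, then $\|\ph(t)-\Pi\ph(t)\|\le e^{-nh}\|\ph(t-2h)\|$ and
\[
\|U(t)\|_{L^2(\omega)}\le Cn\|\ph\|_{L^2((t-h,t+h)\times\omega)}+Ce^{-nh/10}\|\ph(t-2h)\|.
\]
\end{lemma}

\begin{proof}
The first bound follows from the spectral theorem. Put $b=\|\ph(t-2h)\|$ and $J=\lfloor nh/6\rfloor$. The $L^2(\omega)$-valued entire function $g(z)=\Pi\ph(t+hz)|_\omega$ is bounded by $b$ for $|z|\le2$. Its Taylor polynomial $p$ of degree $J$ therefore differs from it by at most $2^{-J}b$ on $[-1,1]$. On the same interval $\|(1-\Pi)\ph(t+hz)\|\le e^{-nh/2}b$. Expansion in Legendre polynomials gives
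\[
P:=\sup_{[-1,1]}\|p\|_{L^2(\omega)}\le(J+1)\|p\|_{L^2((-1,1)\times\omega)}
\le n\|\ph\|_{L^2((t-h,t+h)\times\omega)}+C(J+1)2^{-J}b.
\]
Bernstein's inequality on ellipses gives $\|p(z)\|_{L^2(\omega)}\le(|z|+\sqrt{1+|z|^2})^JP\le e^{J|z|}P$. By Cauchy's estimate on $|z|=j/J$, we get $\|p^{(j)}(0)\|_{L^2(\omega)}\le(eJ)^jP$.

On $\omega$, the component of index $j$ of $U(t)$ is $(-nh)^{-j}g^{(j)}(0)$. Its norm is thus at most $2^{-j}P$ for $j\le J$. For $j>J$ it is at most $2^{-j}b$, by the definition of $\Pi$. We sum over $j$ and use $(J+1)2^{-J}\le Ce^{-nh/10}$.
\end{proof}

\begin{lemma}\label{iter}
Let $F(n)\ge n^{2/3}$ be such that $\|U\|\le e^{F(n)}\|U\|_{L^2(\omega)}$ for all $n\ge1$ and all solutions of \eqref{sys}. There is an absolute constant $c_0>0$ such that, for $0<\sigma\le1$ and $n_0\ge1$,
\begin{equation}\label{sum}
\sum_{k\ge0}\frac{F(2^kn_0)}{2^kn_0}\le c_0\sigma
\end{equation}
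implies $\|\ph(\sigma)\|\le e^{n_0}\|\ph\|_{L^2((0,\sigma)\times\omega)}$.
\end{lemma}

\begin{proof}
Let $X=\|\ph\|_{L^2((0,\sigma)\times\omega)}$. By Lemma \ref{time} there is an absolute constant $C_1$ such that
\[
e^{-C_1F(n)}\|\ph(t)\|\le X+e^{-nh/10}\|\ph(t-3h)\|\qquad(nh\ge6,\ 3h\le t\le\sigma).
\]
Put $n_k=2^kn_0$, $h_k=10(C_1F(n_{k+1})+1)/n_k$, $t_0=\sigma$ and $t_{k+1}=t_k-3h_k$. If $c_0$ is small, all $t_k$ are positive. The bounded sequence $b_k=e^{-C_1F(n_k)}\|\ph(t_k)\|$ satisfies $b_k\le X+b_{k+1}/e$, so $b_0\le2X$. Finally $2e^{C_1F(n_0)}\le e^{n_0}$ for small $c_0$, because $1\le F(n_0)\le c_0n_0$.
\end{proof}

\section{Proof of the controllability results}\label{S3}

We work in one of two regimes, each with a large parameter $K$ and a small radius $r$:
\begin{align*}
&\text{(I)}&&\ka L\to\beta\in[0,\infty],&&K=L+\ka L^2,&&r=1/L;\\
&\text{(II)}&&d=2,\quad\ka L\log L\to\beta\in[0,\infty],&&K=\log L,&&r=1/K.
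\end{align*}
Let $\chi(x)=\chi_1(x/r)$, where $\chi_1\in C_c^\infty(B_{3/4})$ is radial, takes values in $[0,1]$, and equals $1$ on $B_{1/2}$.

\subsection{Upper bounds for the ball}\label{Supper}

Let $D=B_1$, consider internal control, and assume $\beta<\infty$ in regime (II). Fix $0<\sigma<\min(1,T/4)$; constants may now depend on $\sigma$. Call a quantity \emph{negligible} if it is at most $e^{o(K)}\obs$, uniformly in $\ph$.

\emph{Step 1: a bound of the right order.} By Proposition \ref{key}, Lemma \ref{iter} applies with
\[
F(n)=C\big(n^{2/3}+\log L+L\sqrt{\ka n}\,1_{\ka n>1/4}\big).
\]
The sum in \eqref{sum} is then at most
\[
C\Big(n_0^{-1/3}+\frac{\log L}{n_0}+L\min\big(\sqrt{\ka/n_0},\,\ka\big)\Big).
\]
In both regimes this is less than $c_0\sigma$ when $n_0=bK$, with $b$ a large constant and $\ep$ small. Thus
\begin{equation}\label{crude}
\|\ph(\sigma)\|\le e^{bK}\obs.
\end{equation}

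\emph{Step 2: reduction to $B_r$.} From now on let $n=10bK/\sigma$. Lemma \ref{time} with $h=\sigma$ and \eqref{crude} give
\begin{equation}\label{Uobs}
\|U(t)\|_{L^2(\omega)}+\|\ph(t)-\Pi\ph(t)\|\le Cn\obs\qquad(3\sigma\le t\le T-\sigma).
\end{equation}
In regime (I) we have $\ka K\le(K/L)^2$, and in regime (II) we have $\ka K\to0$. In both cases
\[
G+\sqrt{\ka n}\,\log(4/r)=o(K).
\]
By \eqref{ext}, the norms of $U(t)$ and $\ph(t)$ in $L^2(\Omega\setminus B_{r/4})$ are negligible, uniformly for these $t$.

Now $(\rho\partial_t-\Delta)(\chi\ph)=\ph\Delta\chi-2\operatorname{div}(\ph\nabla\chi)$, and the right side is negligible in $H^{-1}(B_r)$. The energy estimate in $B_r$ on $[3\sigma,T-\sigma]$ therefore gives
\begin{equation}\label{red}
\|\ph(T)\|\le\|\ph(T-\sigma)\|\le\big\|e^{-(T-4\sigma)A_r}\chi\Pi\ph(3\sigma)\big\|+e^{o(K)}\obs.
\end{equation}

\emph{Step 3: the individual modes.} Both $A_r$ and $\chi$ commute with $P_\ell$. Hence \eqref{modes}, \eqref{Uobs} and \eqref{red} yield
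\[
\log C_\ep(T)\le\max\Big\{0,\ \sup_\ell\big(\log W_\ell-(T-4\sigma)\Lambda_\ell\big)\Big\}+o(K).
\]
In regime (I) we have $\log(1+L\sqrt\ka)=o(K)$, so a term with $\nu_\ell=0$ can be dropped. Lemma \ref{eig} then gives
\begin{equation}\label{upI}
\log C_\ep(T)\le L\,\Phi\Big(\frac{T-4\sigma}{\ka L+\pi^2/L}\Big)+o(K).
\end{equation}
In regime (II) we have $W_\ell=1$ for $\ell\ge1$ and $W_0\le2e^{K/2}$, while $\liminf\Lambda_0/K\ge2/\beta$ by Lemma \ref{eig}. Choosing $\sigma$ small, we obtain
\begin{equation}\label{upII}
\log C_\ep(T)\le o(K)\qquad\text{if }T>\beta/4.
\end{equation}

\subsection{Lower bounds}

In this subsection the control is of either type. Let $A_r\psi=\Lambda\psi$ with $\|\psi\|=1$, and suppose that $\|\psi\|_{L^2(B_r\setminus B_{r/4})}\le\eta$. We claim that, for any $D$,
\begin{equation}\label{low}
\log C_\ep(T)\ge\log\frac1\eta-\Lambda T-C\log\frac{2+\Lambda}r.
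\end{equation}
By \eqref{triv} we may assume $\eta\le1/2$, so that $\|\chi\psi\|\ge1/2$. The solution with $\ph(0)=\chi\psi$ is $e^{-\Lambda t}\chi\psi+w$, where
\[
\rho\dot w-\Delta w=e^{-\Lambda t}[\Delta,\chi]\psi,\qquad w(0)=0.
\]
By Caccioppoli's inequality the source has norm at most $\delta=Cr^{-2}(1+\Lambda)\eta$. Since $\chi\psi$ vanishes outside $B_r$, \eqref{energy} gives $\obs\le C\delta$ and $\|\ph(T)\|\ge e^{-\Lambda T}/2-C\delta$. Thus $C_\ep(T)+1\ge ce^{-\Lambda T}/\delta$. Together with \eqref{triv}, this proves \eqref{low}.

\emph{Regime (I) with $\beta>0$.} Suppose that $\psi$ has no components of degree less than $\ell$, that $\nu=\nu_\ell>0$, and that $\Lambda\le C\nu^2/\ka$. Here $\ell$ may depend on $\ep$. Then $\Lambda r^2=o(\nu^2)$, so $\tilde\nu=(\nu^2-\Lambda r^2)^{1/2}\sim\nu$. Let $v$ correspond to $\psi$. As in \eqref{kato}, the norm of each component of $v$ is a subsolution of $Y''=\tilde\nu^2Y$ on $(s_r,L)$, and it vanishes at $s_r$. Therefore
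\[
|v(s)|\le e^{-\tilde\nu(L-s)}|v(L)|\quad(s_r\le s\le L),\qquad |v(L)|^2\le2\int|v||v'|\,ds\le\Lambda/\nu.
\]
We may thus take $\eta=C\sqrt\Lambda\,(4\ep/r)^{\tilde\nu}$. Since $\Lambda\le C\nu^2L$, we have $\log(2+\Lambda)=o(\nu L)$, and \eqref{low} gives
\begin{equation}\label{lowI}
\log C_\ep(T)\ge(1-o(1))\,\nu L-\Lambda T.
\end{equation}

\emph{Regime (II) with $\beta>0$ and $D=B_1$.} Let $\psi$ be the positive radial ground state. By Lemma \ref{eig}, $\Lambda\le(2/\beta+o(1))K$. The function $v$ is concave, since $v''=-\Lambda qv$, so $v(s)\le v'(s_r)(s-s_r)$. Inserting this in the equation gives
\[
v'(s)\ge(1-\Lambda r^2/4)\,v'(s_r)\ge v'(s_r)/2\qquad(s_r\le s\le L).
\]
Since $\int|v'|^2=\Lambda$, we get $v'(s_r)^2\le CK/L$, and we may take $\eta=C\sqrt{K/L}$. By \eqref{low},
\begin{equation}\label{lowII}
\log C_\ep(T)\ge\Big(\frac12-\frac{2T}\beta-o(1)\Big)K.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
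The upper bounds follow from \eqref{upI} by letting $\ep\to0$ and then $\sigma\to0$. We use the continuity of $\Phi$ if $\beta<\infty$, and \eqref{Phi0} if $\beta=\infty$.

For $\beta=0$ the lower bound is \eqref{triv}. For $\beta>0$, apply \eqref{lowI} to an eigenfunction of degree $\ell$ with eigenvalue $\Lambda_\ell\le(1+o(1))m_{\nu_\ell}/\ka$. If $\beta<\infty$, take each fixed $\ell$ with $\nu_\ell>0$ and combine with \eqref{triv}. If $\beta=\infty$, take $\nu_\ell\sim\ka L/(2T)$ and use $m_\nu\sim\nu^2$. Finally, a ball of mass $M$ has $\ka=M\ep^{2-d}/|B_1|$.
\end{proof}

\subsection{Uniform controllability}

\begin{lemma}\label{bounded}
Let $\beta<\infty$. Assume either regime {\rm(I)} with $d\ge3$, or regime {\rm(II)}, and consider internal control. If $\log C_\ep(T_1)\le o(K)$, then $C_\ep(T)$ stays bounded for every $T>T_1$.
\end{lemma}

\begin{proof}
Write $T=T_1+3\sigma$. It suffices to find $\gamma>0$ such that every solution satisfies
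\begin{equation}\label{approx}
\|\ph(3\sigma)\|\le C\|\ph\|_{L^2((0,3\sigma)\times\omega)}+Ce^{-\gamma K}\|\ph(0)\|.
\end{equation}
Indeed, applying this to $\ph(T_1+\cdot)$ gives $C_\ep(T)\le C+Ce^{-\gamma K}C_\ep(T_1)$.

We have $\dot\ph-\Delta\ph=(1-\rho)\dot\ph$. The right side is supported in $\overline B_\ep$, and for $t\ge\sigma$ its $L^1$ norm is at most
\[
C(\ka\ep^{d-2})^{1/2}\|\dot\ph(t)\|\le Ce^{-cK}\|\ph(0)\|.
\]
Let $\tilde\ph$ solve the Dirichlet heat equation of density $1$ with $\tilde\ph(\sigma)=\ph(\sigma)$. Its heat kernel is at most $C|x-x'|^{-d}$. By Duhamel's formula,
\[
|\ph-\tilde\ph|\le Cr^{-d}e^{-cK}\|\ph(0)\|\quad\text{on }[\sigma,3\sigma]\times(\Omega\setminus B_{r/2}).
\]
The observability inequality for the ordinary heat equation (\cite{LR}, \cite{FI}), followed by smoothing, gives $\|\tilde\ph(t)\|_{L^\infty}\le C\|\tilde\ph\|_{L^2((\sigma,2\sigma)\times\omega)}$ for $t\ge2\sigma$. Hence, on $[2\sigma,3\sigma]\times(\Omega\setminus B_{r/2})$,
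\[
|\ph|\le X:=C\|\ph\|_{L^2((0,3\sigma)\times\omega)}+Ce^{-cK/2}\|\ph(0)\|.
\]
On this time interval
\[
\frac12\frac d{dt}\|\chi\ph\|^2+\int|\nabla(\chi\ph)|^2=\int|\nabla\chi|^2|\ph|^2\le Cr^{d-2}X^2\le CX^2.
\]
By Lemma \ref{eig}, $A_r\ge\Lambda_0\ge cK$. Thus $\|\chi\ph(3\sigma)\|\le e^{-cK\sigma}\|\ph(0)\|+CX$, which proves \eqref{approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $d\ge3$. By Lemma \ref{bessel}, $\nu_\ell/m_{\nu_\ell}$ is largest for $\ell=0$. For $\beta<\infty$ it follows that $\Phi(T/\beta)=0$ exactly when $T\ge\beta\nu_0/m_{\nu_0}=T_*$. The result now follows from Theorem \ref{T1} and Lemma \ref{bounded}. For $d=2$ it follows from \eqref{upII}, \eqref{lowII} and Lemma \ref{bounded}.
\end{proof}

\subsection{Inclusions of general shape}

We now prove Theorem \ref{T3}, so $d\ge3$ and we are in regime (I). Give $\dot H^1(\R^d)$ the norm $\|\nabla u\|_{L^2}$. Let $\mathcal N_D$ be the compact self-adjoint operator on this space with quadratic form $\int_D|u|^2$. Its nonzero eigenvalues are the numbers $1/\mu_k$.

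\emph{Step 1: the number $\Theta$.} A solution $u$ of \eqref{newton} is harmonic outside $B_1$. It is $O(|x|^{2-d-\ell})$ exactly when its trace on $\partial B_1$ has no components of degree less than $\ell$. The proof of \eqref{inner} used only a differential inequality for $u$, so \eqref{inner} applies with $\mu$ in place of $\ka n$. The supremum there is at most $2^{-\nu_\ell}$ times the norm of the trace. For $u\ne0$ this forces $\nu_\ell\le N/2$. Hence
\begin{equation}\label{order}
\nu_{\ell_k}\le C_0(1+\mu_k^{2/3})
\end{equation}
for every $D$, and $\Theta<\infty$.

Suppose that $|B_1\setminus D_i|\to0$ and that each $D_i$ has an index $k$ with $\nu_{\ell_k}/\mu_k>\nu_0/\mu_1$. Necessarily $\ell_k\ge1$. By the H\"older and Sobolev inequalities, $\mathcal N_{D_i}\to\mathcal N_{B_1}$ in norm, so $\mu_1\to m_{\nu_0}$. By \eqref{order}, $\mu_k$ and $\ell_k$ are bounded. Along a subsequence, $\ell_k=\ell$ is constant, $\mu_k\to\mu$, and normalized eigenfunctions realizing $\ell_k$ converge to an eigenfunction for $B_1$.

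The components of degree less than $\ell$ of this limit vanish outside $B_1$. By uniqueness for the radial equation they vanish everywhere. Thus $\mu\ge m_{\nu_\ell}$ by \eqref{mnu}, and $\nu_\ell/m_{\nu_\ell}\ge\nu_0/m_{\nu_0}$. This contradicts Lemma \ref{bessel}. Therefore $\Theta=\nu_0/\mu_1$ when $|B_1\setminus D|$ is small.

\emph{Step 2: the lower bound.} Let $\beta>0$. Rescaling compactly supported test functions for \eqref{newton} shows that the first eigenvalue of $A_r$ is at most $(\mu_1+o(1))/\ka$. By \eqref{lowI} with $\ell=0$, the cost tends to infinity if $T<\beta\nu_0/\mu_1$.

\emph{Step 3: reduction to $B_r$.} Let $\beta<\infty$, so that $K\asymp L$, and consider internal control. By Lemma \ref{bounded}, it remains to show that $\log C_\ep(T)\le o(L)$ for $T>\beta\Theta$. Fix $\sigma\in(0,1)$ with $T-4\sigma>\beta\Theta$.

By Proposition \ref{keyD}, Lemma \ref{iter} applies with $F(n)=C(n^{2/3}+L+L(\ka n)^{2/3})$. Since $\ka\le C/L$, condition \eqref{sum} holds for $n_0=bK$ with $b$ large. This gives \eqref{crude} and \eqref{Uobs}, with $n=10bK/\sigma$. Now $\ka n$ and $N$ are bounded. Proposition \ref{keyD} shows that $a$ and $\|U(t)\|_{L^2(\Omega\setminus B_{r/4})}$ are negligible, and \eqref{red} follows as before.

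If $\beta=0$, then $A_r\ge\Lambda_0$ with $\Lambda_0/L\to\infty$, and \eqref{crude} and \eqref{red} finish the proof. Assume from now on that $\beta>0$.

\emph{Step 4: the spectrum of $A_r$.} The map $w\mapsto\ep^{\nu_0}w(\ep\,\cdot)$ embeds $H^1_0(B_r)$ isometrically in $\dot H^1(\R^d)$. Let $Q$ be the orthogonal projection on its range. The operator $(\ka A_r)^{-1}$, extended by zero, has quadratic form
\[
\int_D|Qu|^2+\frac{\ep^2}\ka\int_{B_{r/\ep}\setminus D}|Qu|^2.
\]
The second term is at most $Cr^2\ka^{-1}\|\nabla u\|_{L^2}^2$, and $r^2/\ka\to0$. Since $Q\to I$ strongly and $\mathcal N_D$ is compact, the operator converges to $\mathcal N_D$ in norm. So the bounded eigenvalues of $\ka A_r$ form clusters converging to the $\mu_k$, and the corresponding spectral projections converge in norm.

Choose $k_0$ with $\mu_{k_0+1}>3\limsup\ka n$. Let $(\la_j,\psi_j)$ be the orthonormal eigenpairs of $A_r$ in the first $k_0$ clusters. Their number is fixed, and all other eigenvalues exceed $2n$.

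\emph{Step 5: separation of the clusters.} With $U=U(3\sigma)$, write
\[
\chi U=\sum_jz_j\psi_j+Z,\qquad z_j\in\mathfrak h,
\]
where $Z$ is orthogonal to the $\psi_j$. By interior estimates, $(A_r-S)(\chi U)=-[\Delta,\chi]U$ is negligible in $\hi$. Hence so are $(\la_j-S)z_j$ and $(A_r-S)Z$. Since $\|SZ\|\le\frac12\|A_rZ\|$, the norms $\|A_rZ\|$, $\|\nabla Z\|_{L^2}$ and $\|Z\|$ are negligible.

Fix $k\le k_0$. Let $p(\la)$ be the product of the factors $\ka(\la-\la_j)$ over those $j$ which are not in the $k$th cluster. Then $\|p(S)\|\le C$, and $|p(\la_j)|\ge c$ on the $k$th cluster. Moreover $p(S)z_j-p(\la_j)z_j$ is negligible for every $j$. Since $\la_j\asymp L$, it follows that $\chi p(S)U$ differs from
\[
\Psi=\sum_{j\text{ in cluster }k}p(\la_j)z_j\psi_j
\]
by a function that is negligible in $H^1_0(B_r)$.

Let $\mathcal T$ be the map that rescales a function as in Step 4, takes its trace on $\partial B_1$, and keeps the components of degree at most $\ell_k$. It is bounded on $H^1_0(B_r)$, uniformly in $\ep$. The function $p(S)U$ also solves \eqref{sys}, with Cauchy data at most $Ca$. So \eqref{growth} at $s=L$ gives
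\[
|\mathcal T(\chi p(S)U)|\le Ce^{\sqrt n}\ep^{-\nu_{\ell_k}}a.
\]
By the definition of $\ell_k$, the truncated trace is injective on the eigenspace of $\mu_k$. By Step 4, $\mathcal T$ is therefore uniformly bounded below on the span of the $k$th cluster. Applying this to each component of $\Psi$ gives $\|\nabla\Psi\|_{L^2}\le C|\mathcal T\Psi|$. We conclude that
\[
\|z_j\|_{\mathfrak h}\le\ep^{-\nu_{\ell_k}}e^{o(L)}\obs\qquad\text{for $j$ in the $k$th cluster}.
\]
For these $j$ we have $\la_j=(\mu_k/\beta+o(1))L$, and $(T-4\sigma)\mu_k/\beta>\nu_{\ell_k}$. Since $\chi\Pi\ph(3\sigma)$ is the first component of $\chi U$, the right side of \eqref{red} is negligible. This completes the proof of Theorem \ref{T3}. \qed

\begin{rmk}
The two values of $T_*$ in Theorem \ref{T2} have a common form. The relaxation time of the ball is $t_\ep=\ka/m_{\nu_0}$ for $d\ge3$ and $t_\ep=\ka L/2$ for $d=2$; compare Lemma \ref{eig}. Its capacity in $\Omega$ is of order $\ep^{d-2}$ and $1/L$ respectively. In every dimension,
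\[
T_*=\lim_{\ep\to0}\frac{t_\ep}2\log\frac1{\operatorname{cap}(B_\ep)}.
\]
We have not decided whether the cost is bounded at $T=T_*$. For inclusions other than a ball, we leave open the asymptotic cost at fixed mass, and the minimal time when $d=2$ or $\Theta>\nu_0/\mu_1$.
\end{rmk}

\end{document}
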